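# Risks of Large Portfolios Chosen from the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Liao and Shi introduced a high-confidence level upper bound (H-CLUB) for the error in the estimated risk of a large portfolio. Their factor-based theorems concern one diversified portfolio that is fixed in advance. We show that the bound can fail for a portfolio computed from the same data: in a one-factor model, its 95% version covers the risk of a capped long-only minimum variance portfolio with limiting probability 0.30. We then construct an H-CLUB that holds for all portfolios simultaneously, with known or unknown factors and serially dependent returns. It adds an explicit penalty that pairs the sorted portfolio weights with normal scores. For well-diversified portfolios the new bound has order $T^{-1/2}$, with no logarithmic factor. A lower bound over arbitrary confidence bands shows that the constant in the penalty cannot be reduced, and that with one factor the whole width is asymptotically optimal. For a fixed portfolio, we also remove the gross exposure restriction and weaken the requirement $T=o(N)$ to a sharp condition, which reads $T=o(N^2)$ for equal weights.

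## 1 Introduction

A portfolio $w$ of $N$ assets with covariance matrix $\Sigma$ has risk $(w'\Sigma w)^{1/2}$. In practice $\Sigma$ is replaced by an estimator $\widehat\Sigma$ based on $T$ returns, and $N$ may be much larger than $T$. The same estimator is commonly used twice, first to choose the portfolio and then to report its risk. The first step favors assets whose risks happen to be underestimated, so an assessment of the reported risk must allow for this selection.

Fan, Liao and Shi (2015), henceforth FLS, derived the limiting distribution of $w'(\widehat\Sigma-\Sigma)w$ for a nonrandom $w$ and obtained the H-CLUB from it. We refer throughout to their 2013 preprint, whose Theorems 3.2 and 3.3 treat known and unknown factors. Fan, Han, Liu and Vickers (2016) gave a robust version. It admits an estimator of a nonrandom portfolio through data splitting, at a rate slower than $T^{-1/2}$. Wang and Fan (2017) studied the relative error of the estimated risk. The underestimation of optimized risks is well documented; see El Karoui (2010), Shepard (2009) and Goldberg et al. (2022).

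The bounds known to us that apply to every portfolio in this model go through a maximum norm. Fan, Zhang and Yu (2012) used $\|w\|_1^2\|\widehat\Sigma-\Sigma\|_{\max}$. Zhang, Barigozzi and Cho (2026) recently obtained simultaneous intervals for all factor loadings, which can be aggregated in the same way. Under bounded gross exposure, both routes give the order $\sqrt{\log N/T}$, however diversified the portfolio is.

This paper makes three contributions. The first and main one is an H-CLUB that holds for all $w\in\mathbb R^N$ at once, and hence after any selection rule (Theorem 3.2). It is computed from the data and needs neither sample splitting nor cross-sectional independence. For portfolios with bounded gross exposure and positions at most $1/k$, its systematic part has order $\sqrt{\log(eN/k)/T}$.

Secondly, we identify the exact price of selection (Theorem 3.3). No confidence band, whatever its center, can improve the constant in our penalty, even with Gaussian returns, known factors and a known idiosyncratic covariance. With one factor, the total width is optimal as well.

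Finally, we sharpen the theory for a fixed portfolio (Theorem 3.1). With unknown factors FLS need $T=o(N)$. We need only $T\|w\|^2=o(N\|B'w\|^2)$, where $B$ is the loading matrix, and $o$ cannot be replaced by $O$. For equal weights this agrees with the condition $\sqrt T/N\to0$ of Bai (2003) for a single loading.

Several ideas are borrowed. Protecting against selection by simultaneous coverage goes back to Scheffé (1953); see also Berk et al. (2013). Sorted $\ell_1$ norms were introduced by Bogdan et al. (2015) and applied to portfolio selection by Kremer et al. (2020). Bellec et al. (2018) used them to bound Gaussian linear forms up to constants. Our Lemma 3.1 is a version of that bound with the exact constant, for dependent non-Gaussian data.

Section 2 describes the estimators, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $x\circ y$ for the entrywise product. The ordered entries of $x$ are $x_{(1)}\ge\dots\ge x_{(N)}$, and $|x|_{(i)}$ are its ordered absolute entries. The standard normal density, distribution function and upper $\tau/2$ quantile are $\phi$, $\Phi$ and $z_{\tau/2}$. Limits are taken as $T\to\infty$ with $N=N_T\to\infty$, and "w.p.a.1" means with probability approaching one. The positive constants $c,C$ may change from line to line.

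## 2 Estimation of the Risks

### 2.1 Approximate factor model

The returns satisfy
$$R_t=Bf_t+u_t,\qquad t\le T,$$
where $B$ is $N\times K$ and $K$ is fixed. A nonsingular linear transformation of $f_t$ changes none of the risk estimates or bounds below. We may therefore normalize $\operatorname{cov}(f_t)=I_K$, so that $\Sigma=BB'+\Sigma_u$. Put $\mathbf R=(R_1,\dots,R_T)$, $S=\mathbf R\mathbf R'/T$ and $S_f=T^{-1}\sum_tf_tf_t'$.

### 2.2 Estimators with known and unknown factors

With known factors, let $\hat f_t=S_f^{-1/2}f_t$ and $\omega_T=\sqrt{\log N/T}$. With unknown factors, let the rows of $(\hat f_1,\dots,\hat f_T)/\sqrt T$ be the $K$ leading eigenvectors of $\mathbf R'\mathbf R$, and let $\omega_T=\sqrt{\log N/T}+N^{-1/2}$. In both cases put
$$\widehat B=T^{-1}\sum_tR_t\hat f_t',\qquad \hat u_t=R_t-\widehat B\hat f_t,\qquad S_u=T^{-1}\sum_t\hat u_t\hat u_t'=S-\widehat B\widehat B'.$$

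The matrix $\widehat\Sigma_u$ has the diagonal of $S_u$ and off-diagonal entries $s_{ij}(S_{u,ij})$. The thresholding rule satisfies $s_{ij}(z)=0$ for $|z|\le\tau_{ij}$ and $|s_{ij}(z)-z|\le\tau_{ij}$ for all $z$. Here $\tau_{ij}=C_0\omega_T(S_{u,ii}S_{u,jj})^{1/2}$, with $C_0$ a sufficiently large constant. Then
$$\widehat\Sigma=\widehat B\widehat B'+\widehat\Sigma_u$$
is the factor-based estimator of FLS in the first case, and the POET estimator of Fan, Liao and Mincheva (2013) in the second. We write $\beta=B'w$ and $\hat\beta=\widehat B'w$.

## 3 Assessment of the Estimated Risks

### 3.1 Assumptions

**Assumption 3.1.** There are $r_1,r_2,r_3>0$ such that the following hold.

(i) $\{f_t,u_t\}$ is strictly stationary with mean zero, and $\{f_t\}$ is independent of $\{u_t\}$. The strong mixing coefficients satisfy $\alpha(h)\le\exp(-ch^{r_3})$.

(ii) $P(|u_{it}|>s)\le\exp(-cs^{r_1})$ and $P(|f_{jt}|>s)\le\exp(-cs^{r_2})$ for all $s>0$.

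(iii) The eigenvalues of $\Sigma_u$ lie in $[c,C]$, and $\|B\|_{\max}\le C$.

(iv) $(\log N)^\kappa=o(T)$, where $\kappa=3+4/r_1+2/r_2+2/r_3$.

**Assumption 3.2.** For some $q\in[0,1)$, with $s_N=\max_i\sum_j|\Sigma_{u,ij}|^q$ and $0^0=0$, we have $d_T:=s_N\omega_T^{1-q}\to0$.

**Assumption 3.3.** The number of lags satisfies $L\to\infty$ and $L^3=o(T)$. With unknown factors, $L^2=o(N)$ and the eigenvalues of $B'B/N$ lie in $[c,C]$.

Apart from the value of $\kappa$, all of these conditions are imposed by FLS. Their exponent $2+6/r_1+3/r_2+2/r_3$ is at least $\kappa$ whenever $2/r_1+1/r_2\ge1$, in particular when $r_1\le2$. We do not need their cross-sectional fourth-moment conditions.

For $a\in\mathbb R^K$ define the long-run variances
$$\sigma^2(a)=\sum_{h\in\mathbb Z}\operatorname{cov}\{(a'f_0)^2,(a'f_h)^2\},\qquad \lambda_i^2(a)=\sum_{h\in\mathbb Z}E(u_{i0}u_{ih})\,E(a'f_0\,a'f_h).$$
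For a series $x=(x_t)$ let $\hat\gamma_h(x)=T^{-1}\sum_{t\le T-|h|}x_tx_{t+|h|}$. The estimators are
$$\hat\sigma^2(a)=\Big[\sum_{|h|\le L}\hat\gamma_h\big((a'\hat f)^2-\|a\|^2\big)\Big]_+,\qquad \hat\lambda_i^2(a)=\Big[\sum_{|h|\le L}\hat\gamma_h(\hat u_i)\,\hat\gamma_h(a'\hat f)\Big]_+ .$$
We collect $\lambda_i(a)$ and $\hat\lambda_i(a)$ into $N$-vectors $\lambda(a)$ and $\hat\lambda(a)$. The H-CLUB of FLS is
$$\widehat U(w)=z_{\tau/2}\,\hat\sigma(\hat\beta)/\sqrt T.$$

### 3.2 H-CLUB for a given portfolio

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold. Let $w\neq0$ be nonrandom, with $\sigma(\beta)\ge c\|\beta\|^2$ and*
$$\sqrt T\,d_T\|w\|^2=o(\|\beta\|^2).\tag{3.1}$$
*With unknown factors, assume also*
$$T\|w\|^2=o(N\|\beta\|^2).\tag{3.2}$$
*Then $\sqrt T\,w'(\widehat\Sigma-\Sigma)w/\sigma(\beta)\to^d\mathcal N(0,1)$, and for $\tau\in(0,1)$,*
$$P\big(|w'(\widehat\Sigma-\Sigma)w|\le\widehat U(w)\big)\to1-\tau.$$

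No bound on $\|w\|_1$ is imposed. The nondegeneracy condition on $\sigma(\beta)$ takes the place of the lower bounds on this quantity in FLS, and it always holds for Gaussian factors. Conditions (3.1) and (3.2) follow from their Assumptions 3.6 and 3.9, where the two summands in the former are read as separate requirements, as in their proof.

**Example 3.1.** Let $K=1$ and $B=\mathbf 1$, and let all $f_t,u_{it}$ be independent standard normal. For $w=\mathbf 1/N$, condition (3.2) reads $T=o(N^2)$. If instead $\sqrt T/N\to\vartheta\in(0,\infty)$, the other conditions still hold, but POET satisfies
$$\sqrt T\,w'(\widehat\Sigma-\Sigma)w\to^d\mathcal N(\vartheta,2).$$
Hence $o$ cannot be replaced by $O$ in (3.2). $\square$

### 3.3 The effect of choosing the portfolio

Let $\psi(p)=\phi(\Phi^{-1}(p))$, with $\psi(0)=\psi(1)=0$. Thus $\psi(p)/p$ is the mean of the upper $p$-tail of the standard normal law.

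**Example 3.2.** In the model of Example 3.1, let $T=o(N^2)$ and $k/N\to p\in(0,1)$, with Assumptions 3.1(iv) and 3.3 in force. Let $\hat w$ minimize $w'\widehat\Sigma w$ over
$$\mathcal W=\{w:\mathbf 1'w=1,\ 0\le w_i\le1/k\}.$$
Theorem 3.1 applies to every nonrandom member of $\mathcal W$. Nevertheless, with known or unknown factors,
$$\sqrt T\,\hat w'(\widehat\Sigma-\Sigma)\hat w\to^d\mathcal N\big(-2\psi(p)/p,\ 2\big).$$
For $p=0.1$ we have $\psi(p)/p\approx1.755$. The 95% H-CLUB then has limiting coverage $\Phi(-0.52)-\Phi(-4.44)\approx0.30$. $\square$

To describe the effect in general, define
$$\rho(x)=\sum_{i=1}^N\ell_i\,x_{(i)},\quad \ell_i=N\Big\{\psi\Big(\frac iN\Big)-\psi\Big(\frac{i-1}N\Big)\Big\},\qquad J(x)=\sum_{i=1}^N|x|_{(i)}\sqrt{\log\frac{eN}i}.$$
The weight $\ell_i$ is the average of $\Phi^{-1}(1-s)$ over $s\in((i-1)/N,i/N)$. The seminorm $\rho$ vanishes at $\mathbf 1/N$, and it equals $(N/k)\psi(k/N)$ for equal weights on $k$ assets. The norm $J$ controls remainders and satisfies
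$$\|x\|_1\le J(x)\le\min\big\{\sqrt{\log(eN)}\,\|x\|_1,\ \sqrt{2N}\,\|x\|\big\}.$$

Let $Z=T^{-1/2}\sum_tu_tf_t'$ and $G_T=\sqrt T(S_f-I_K)$.

**Lemma 3.1.** *Under Assumption 3.1, for every $\epsilon>0$, w.p.a.1,*
$$|w'Za|\le\rho(w\circ\lambda(a))+\epsilon J(w)\|a\|\qquad\text{for all }w\in\mathbb R^N,\ a\in\mathbb R^K.$$

**Lemma 3.2.** *Let Assumptions 3.1–3.3 hold, and with unknown factors let $Ts_N^2=o(N^2)$. After an orthogonal rotation of the $\hat f_t$, uniformly in $w\in\mathbb R^N$,*
$$\sqrt T(\hat\beta-\beta)=\tfrac12G_T\beta+Z'w+o_p(J(w)),\tag{3.3}$$
$$\sqrt T\,w'(\widehat\Sigma-\Sigma)w=\beta'G_T\beta+2w'Z\beta+o_p(J(w)^2)+O_p(\sqrt Td_T\|w\|^2).\tag{3.4}$$

The condition $Ts_N^2=o(N^2)$ follows from the requirements $T=o(N)$ and $s_N=o(\sqrt N)$ of FLS. The term $2w'Z\beta$ comes from estimating the loadings. It is negligible for a fixed diversified portfolio, but it produces the shift in Example 3.2.

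### 3.4 Simultaneous H-CLUB

Let $c_\tau^2$ be the upper $\tau$ quantile of the $\chi^2$ law with $K(K+1)/2$ degrees of freedom. In particular, $c_\tau=z_{\tau/2}$ when $K=1$. For $\epsilon\ge0$ put
$$\hat\rho_\epsilon(w;a)=\rho(w\circ\hat\lambda(a))+\epsilon J(w)\|a\|,$$
$$\widehat V_\epsilon(w)=\frac{c_\tau\hat\sigma(\hat\beta)+2\hat\rho_\epsilon(w;\hat\beta)}{\sqrt T}+\frac1T\max_{\|a\|=1}\hat\rho_\epsilon(w;a)^2 .$$
The last term matters only for portfolios that are nearly factor neutral. The following is our main result.

**Theorem 3.2.** *Let the assumptions of Lemma 3.2 hold, and fix $\tau\in(0,1)$ and $\epsilon>0$.*

*(i) For any sequence $\delta_T$ with $d_T=o(\delta_T)$,*
$$\liminf P\Big(|w'(\widehat\Sigma-\Sigma)w|\le\widehat V_\epsilon(w)+\delta_T\|w\|^2\ \text{ for all }w\in\mathbb R^N\Big)\ge1-\tau.$$

*(ii) Let $\mathcal W_T$ be any set of portfolios on which*
$$\sqrt Td_T\|w\|^2=o\big(J(w)\|B'w\|\big)\quad\text{uniformly}.\tag{3.5}$$
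*Then*
$$\liminf P\Big(|w'(\widehat\Sigma-\Sigma)w|\le\widehat V_\epsilon(w)\ \text{ for all }w\in\mathcal W_T\Big)\ge1-\tau.$$

*(iii) If in addition $J(w)^2\le C\sigma(B'w)$ on $\mathcal W_T$, then (ii) holds with $\epsilon=0$.*

**Remark 3.1.** Any positive constant is an admissible $\delta_T$, so (i) requires no knowledge of $s_N$. Since $\|\beta\|\le CJ(w)$, condition (3.5) asks for no more diversification than (3.1) does for a single portfolio. Taking square roots of the endpoints, truncated at zero, gives simultaneous intervals for the risks.

**Remark 3.2.** If $\|w\|_1\le C$ and $\|w\|_{\max}\le1/k$ with $k\le N$, then $J(w)\le C\sqrt{\log(eN/k)}$. Hence
$$\widehat V_\epsilon(w)=O_p\big(\sqrt{\log(eN/k)/T}\big).$$
For $k\asymp N$, covering all such portfolios costs only a constant factor. In Example 3.2, part (iii) applies, and the simultaneous coverage of $\widehat V_0$ tends to exactly $1-\tau$.

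### 3.5 Optimality of the bound

We now compare $\widehat V_\epsilon$ with all other procedures, in a model that favors the statistician. Let $B_0=(b_0,B_2)$ be a known $N\times K$ matrix with bounded entries and column averages $(1,0,\dots,0)$. The pairs $(f_t,R_t)$ are observed and i.i.d., with
$$B=(b,B_2),\qquad f_t\sim\mathcal N(0,\operatorname{diag}(\gamma,1,\dots,1)),\qquad u_t\sim\mathcal N(0,I_N),$$
and $N$ grows as in Assumption 3.1(iv). Only $(b,\gamma)$ is unknown. It lies in
$$\Theta_T=\{\|b-b_0\|_{\max}\le\Delta_T,\ |\gamma-1|\le\Delta_T\},$$
where $\Delta_T\to0$ and $\sqrt{\log N/T}=o(\Delta_T)$.

Fix $w$ with $\mathbf 1'w=1$, $\|w\|_1\le C$ and $\|w\|\to0$. For a permutation $\pi$, the portfolio $\pi w$ assigns the same weights to different assets. A *band* is any family of intervals computed from the data, one for each $\pi$. It *covers* if every interval contains its target $(\pi w)'\Sigma(\pi w)$.

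**Theorem 3.3.** *Fix $\tau,\eta\in(0,1)$.*

*(i) Suppose that, w.p.a.1 uniformly over $\Theta_T$, at least a fraction $\eta$ of the intervals of a band have half-width at most*
$$(1-\eta)\,T^{-1/2}\{\sqrt2\,z_{\tau/2}+2\rho(w)\}.$$
*Then*
$$\limsup\ \inf_{\Theta_T}P(\text{the band covers})\le2\Phi((1-\eta)z_{\tau/2})-1<1-\tau .$$
*If $\rho(w)\to\infty$, this limit is zero.*

*(ii) For suitable $\epsilon$ and $\delta_T$, the band of Theorem 3.2(i) has coverage at least $1-\tau-o(1)$ uniformly over $\Theta_T$. Moreover, w.p.a.1, all but a vanishing fraction of its intervals have half-width at most*
$$(1+\eta)\,T^{-1/2}\{\sqrt2\,c_\tau+2\rho(w)\}.$$

The penalty $2\rho(w)$ is the same in both parts for every $K$. The total widths agree to first order when $K=1$. They also agree for every $K$ when $\rho(w)\to\infty$, as happens for portfolios holding $o(N)$ assets. For $K>1$ and bounded $\rho(w)$, the gap between $z_{\tau/2}$ and $c_\tau$ remains.

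## 4 Conclusions

Errors in the estimated loadings average out for a fixed diversified portfolio, but they contribute at first order once the portfolio is chosen from the data. Their largest possible contribution is a sum of sorted weights times normal scores. Adding this quantity to the H-CLUB gives a bound that is valid after any selection, and its constant cannot be improved. We make no optimality claim for the term $\delta_T\|w\|^2$, which is needed only outside the class (3.5).

## Appendix A. Proofs for the Sorted Bound

### A.1 Sums of mixing variables

We use Davydov's inequality (Fan and Yao 2003, Proposition 2.5). If $X$ and $Y$ are measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$, then
$$|\operatorname{cov}(X,Y)|\le8\alpha^{1/2}\|X\|_{L^4}\|Y\|_{L^4}.$$

Call $W=T^{-1/2}\sum_{t\le T}y_t$ a *regular sum of index $\theta_0$* if $y_t$ is a time-invariant function of $(f_s,u_s)_{t\le s\le t+h_0}$, with $Ey_t=0$ and $\|y_t\|_{L^p}\le Cp^{\theta_0}$ for all $p\ge1$. The constants $C$ and $h_0$ do not depend on $T$. By Assumption 3.1(ii), the centered products $u_{it}u_{j,t+h}$ (for fixed $h$) and $u_{it}f_{jt}$ have index $\theta_*=2/r_1+1/r_2$. The entries of $G_T$ have index $2/r_2$.

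The next lemma follows the cumulant method of Saulis and Statulevičius (1991).

**Lemma A.1.** *Let $W$ be a regular sum and put $\theta=2+\theta_0+1/r_3$.*

*(i) $EW^2\le C\|y_t\|_{L^4}^2$, and the cumulants satisfy $|\operatorname{cum}_j(W)|\le C^jj^{\theta j}T^{1-j/2}$ for $j\ge2$. Hence any fixed number of regular sums have bounded moments of each order. They are asymptotically jointly normal along any subsequence on which their covariance matrix converges.*

*(ii) Let $\theta_0=\theta_*$ and $EW^2\le v$, and fix $\eta,C_1>0$. For all large $T$ and all even $n\le C_1\log N$,*
$$EW^n\le e\sqrt n\,\{n(v+\eta)/e\}^{n/2}.$$

*Proof.* (i) The variance bound follows from Davydov's inequality. Take $t_1\le\dots\le t_j$ with largest gap $g$, and put $m=\|y_t\|_{L^{4j}}$. The joint cumulant of $y_{t_1},\dots,y_{t_j}$ is
$$\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{\mathcal B\in\mathcal P}E\prod_{l\in\mathcal B}y_{t_l},$$
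where $\mathcal P$ ranges over set partitions and $\sum_{\mathcal P}(|\mathcal P|-1)!\le j^j$.

Replacing the variables after the largest gap by an independent copy makes this cumulant zero. By Davydov's inequality, the replacement changes the moment of a block $\mathcal B$ by at most $8\alpha(g-h_0)^{1/2}m^{|\mathcal B|}$, where we set $\alpha(h)=1$ for $h\le0$. Each such moment is at most $m^{|\mathcal B|}$ in absolute value. The joint cumulant is therefore bounded by $8j^{j+1}m^j\alpha(g-h_0)^{1/2}$.

At most $j!\,T(g+1)^{j-1}$ tuples of times have largest gap $g$, and
$$\sum_{g\ge0}(g+1)^{j-1}\alpha(g-h_0)^{1/2}\le C^jj^{j/r_3}.$$
This gives the cumulant bound. The last assertions follow from the method of moments and the Cramér–Wold device.

(ii) The ratio $EW^n/n!$ is the coefficient of $z^n$ in $\exp\{\sum_{j=2}^n\operatorname{cum}_j(W)z^j/j!\}$. Thus for $z>0$,
$$EW^n\le n!\,z^{-n}\exp\Big\{\frac{vz^2}2+Cz^2\sum_{j=3}^nj^{2\theta-2}\chi^{j-2}\Big\},\qquad \chi=\frac{Cn^{\theta-1}z}{\sqrt T}.$$
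Take $z^2=n/(v+\eta)$. Since $2\theta-1=\kappa$, we have $\chi\to0$ uniformly in $n\le C_1\log N$. The exponent is then at most $(v+\eta)z^2/2=n/2$ for large $T$. Finally use $n!\le e\sqrt n(n/e)^n$. $\square$

**Lemma A.2.** *Let $W_1,\dots,W_N$ be regular sums of index $\theta_*$, with common constants and variances at most $v$. Let $n_k$ be the smallest even integer not below $2\log(eN/k)$. Fix $\eta>0$ and $Q>1$. For large $T$, with probability at least $1-1/Q$,*
$$\frac1k\sum_{i\le k}|W|_{(i)}\le(eQn_k^{5/2})^{1/n_k}\sqrt{(v+\eta)n_k}\qquad\text{for all }k\le N.\tag{A.1}$$
*Consequently $\max_i|W_i|\le C\sqrt{\log N}$ w.p.a.1, and $\sup_x|x'W|/J(x)=O_p(1)$. This supremum is $o_p(1)$ if the variances tend to zero uniformly.*

*Proof.* By Lemma A.1(ii), Markov's inequality and a union bound, with probability at least $1-1/Q$,
$$N^{-1}\sum_iW_i^n\le eQn^{5/2}\{n(v+\eta)/e\}^{n/2}\qquad\text{for all even }n\le n_1.$$
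The left side of (A.1) is at most $(k^{-1}\sum_{i\le N}W_i^{n_k})^{1/n_k}$, and $(N/k)^{1/n_k}\le\sqrt e$. This proves (A.1).

The case $k=1$ bounds the maximum. Also, (A.1) gives $|W|_{(k)}\le C_Q\sqrt{(v+\eta)\log(eN/k)}$. The remaining claims follow from $|x'W|\le\sum_k|x|_{(k)}|W|_{(k)}$. $\square$

### A.2 Proof of Lemma 3.1

The function $\psi$ is concave and symmetric about $1/2$. So the $\ell_i$ decrease, $\ell_{N+1-i}=-\ell_i$, and $\rho(x)=\max_\pi\ell'\pi x$ is a seminorm. The norm $J$ is monotone in each $|x_i|$.

Put $n_\pm(s)=\#\{i:\pm x_i>s\}$ and $g(k)=k\sqrt{\log(eN/k)}$, with $g(0)=0$. We have $\sum_{i\le k}\ell_i=N\psi(k/N)$ and $g(k)\le\sum_{i\le k}\sqrt{\log(eN/i)}\le\sqrt2g(k)$. Decomposing the positive and negative parts of $x$ into level sets gives
$$\rho(x)=\sum_\pm\int_0^\infty N\psi\Big(\frac{n_\pm(s)}N\Big)ds,\qquad \frac{J(x)}{\sqrt2}\le\sum_\pm\int_0^\infty g(n_\pm(s))\,ds\le2J(x).\tag{A.2}$$
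The standard normal tail estimates give $\psi(p)\le p\sqrt{2\log(1/p)}$, with ratio tending to one as $p\to0$. Hence
$$\rho(x)\le3J(x),\qquad J(x)\le C\{\rho(x)+\|x\|_1\}.\tag{A.3}$$

Fix a unit vector $a$ and $\eta\in(0,1)$. By independence of the factors and errors,
$$\operatorname{cov}(Za)=\sum_{|h|<T}(1-|h|/T)\,E(a'f_0\,a'f_h)\,E(u_0u_h').$$
Here $\|Eu_0u_h'\|\le\|\Sigma_u\|$ and $\sum_h\|Ef_0f_h'\|\le C$. Therefore
$$\|\operatorname{cov}(Za)\|\le C,\tag{A.4}$$
and $\operatorname{var}(Za)_i=\lambda_i^2(a)+o(1)$ uniformly in $i$.

Set $\mu_i=\lambda_i(a)+\eta$ and $X_i=(Za)_i/\mu_i$. These are regular sums with variances at most one for large $T$. We claim that w.p.a.1,
$$\Big|\sum_{i\in\mathcal S}X_i\Big|\le N\psi(|\mathcal S|/N)+\eta\,g(|\mathcal S|)\qquad\text{for all }\mathcal S\subset\{1,\dots,N\}.\tag{A.5}$$

*Small sets.* Fix $Q$. With $v=1$, the right side of (A.1) is asymptotic to $\sqrt{2(1+\eta)\log(N/k)}$ as $k/N\to0$. So there is $p_0=p_0(Q,\eta)>0$ such that, with probability at least $1-1/Q$, (A.5) holds for all $|\mathcal S|\le p_0N$.

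*Large sets.* Fix $y\in\mathbb R$. Apply Lemma A.1(i) along arbitrary sequences of pairs $(i,j)$. It shows that the means and covariance of $(X_i-y)_+$ and $(X_j-y)_+$ differ by $o(1)$, uniformly in $i,j$, from their values for a Gaussian pair with the same covariance matrix.

For a Gaussian pair, this covariance is at most $|\operatorname{cov}(X_i,X_j)|$ in absolute value, by Gaussian interpolation and because $(\cdot-y)_+$ is 1-Lipschitz. By (A.4),
$$N^{-2}\sum_{i,j}|\operatorname{cov}(X_i,X_j)|=O(N^{-1/2}).$$
Let $\xi$ be standard normal. Chebyshev's inequality, convexity and $\operatorname{var}X_i\le1$ now give
$$N^{-1}\sum_i(X_i-y)_+\le E(\xi-y)_++o_p(1).$$

For $|\mathcal S|=pN$ we use the variational formula for tail means (Rockafellar and Uryasev 2000):
$$\frac1N\sum_{i\in\mathcal S}X_i\le py+\frac1N\sum_i(X_i-y)_+,\qquad \inf_y\{py+E(\xi-y)_+\}=\psi(p).$$
By compactness of $[0,1]$, finitely many $y$ attain this infimum within any given tolerance for all $p$. The same argument applies to $-X$. Hence
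$$\Big|\sum_{i\in\mathcal S}X_i\Big|\le N\psi(|\mathcal S|/N)+o_p(N)$$
uniformly in $\mathcal S$. This covers $|\mathcal S|>p_0N$. As $Q$ is arbitrary, (A.5) follows.

*Arbitrary weights and directions.* Apply (A.5) to the level sets of $x$ and use (A.2). This gives $|x'X|\le\rho(x)+2\eta J(x)$ for all $x$. Taking $x=w\circ\mu$ and using (A.3),
$$|w'Za|\le\rho(w\circ\lambda(a))+C\eta J(w)\qquad\text{for all }w.$$
W.p.a.1 this holds on any fixed finite net of the unit sphere in $\mathbb R^K$.

Each $\lambda_i$ is a seminorm with $\lambda_i(a)\le C\|a\|$, so $a\mapsto\rho(w\circ\lambda(a))$ is $CJ(w)$-Lipschitz. By Lemma A.2,
$$\sup_w\|Z'w\|/J(w)=O_p(1).\tag{A.6}$$
Taking $\eta$ small and letting the mesh of the net tend to zero proves the lemma. $\square$

## Appendix B. Proofs for the Factor-based and POET Estimation

Let $P=T^{-1/2}(f_1,\dots,f_T)'S_f^{-1/2}$, and complete it to an orthogonal matrix $(P,P_\perp)$. Put $\bar S=T^{-1}\sum_tu_tu_t'$ and
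$$A=\mathbf RP/\sqrt T=BS_f^{1/2}+T^{-1/2}ZS_f^{-1/2},\qquad Y=\mathbf RP_\perp/\sqrt T,$$
$$D=YY'=\bar S-T^{-1}ZS_f^{-1}Z'.$$
Then $S=AA'+D$, and with known factors $\widehat B=A$. Since $G_T=O_p(1)$, uniformly in $w$,
$$\sqrt T(A'w-\beta)=\tfrac12G_T\beta+Z'w+O_p(T^{-1/2})(\|\beta\|+\|Z'w\|).\tag{B.1}$$
Lemma A.2, applied also with $N^2$ in place of $N$, shows that w.p.a.1,
$$\|A-B\|_{\max}+\|D-\Sigma_u\|_{\max}\le C\sqrt{\log N/T}.\tag{B.2}$$
In particular $\|Y'w\|\le C\|w\|_1$ for all $w$. Second moments of Frobenius norms, together with $D\preceq\bar S$, give
$$\|Z\|=O_p(\sqrt N),\qquad \|Y'B\|=O_p(\sqrt N),\qquad \|D\|=O_p(1+N/\sqrt T)=o_p(N).\tag{B.3}$$

### B.1 The effect of unknown factors

**Lemma B.1.** *Let Assumptions 3.1 and 3.3 hold with unknown factors. There is a random variable $\nu=O_p(N^{-1/2})+o_p(T^{-1/2})$ such that, after an orthogonal rotation of the $\hat f_t$, w.p.a.1 and for all $w$,*
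$$\|(\widehat B-A)'w\|\le\nu^2\|A'w\|+\nu\|Y'w\|,\tag{B.4}$$
$$\|(\widehat B-A)'w\|\le\{O_p(N^{-1})+o_p(T^{-1/2})\}J(w)+C\|B'\Sigma_uw\|/N.\tag{B.5}$$
*Moreover, $T^{-1}\sum_t\|\hat f_t-f_t\|^2=O_p(N^{-1}+T^{-1})$ and $T^{-1}\sum_t\|\hat f_t\|^6=O_p(1)$.*

*Proof.* Write $(\hat f_1,\dots,\hat f_T)'/\sqrt T=PO_1+P_\perp O_2$, so that $\widehat B=AO_1+YO_2$. Let $\Lambda$ be the diagonal matrix of the $K$ largest eigenvalues of $S$. Since $S\succeq AA'$, (B.2) gives $\Lambda\succeq cNI_K$ w.p.a.1. Multiplying the eigenvector equation by $P_\perp'$ gives
$$O_2=(Y'AO_1+Y'YO_2)\Lambda^{-1}.\tag{B.6}$$
Hence $\nu:=\|O_2\|\le\|Y'A\|/(cN-\|D\|)$. By (B.3),
$$\|Y'A\|=O_p(\sqrt N)+\|D\|^{1/2}O_p(\sqrt{N/T}),$$
which gives the stated order of $\nu$.

Since $O_1'O_1=I_K-O_2'O_2$, the polar decomposition of $O_1$ yields an orthogonal $O$ with $\|O_1-O\|\le\nu^2$. Replace $\hat f_t$ by $O\hat f_t$. Then
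$$\|(\widehat B-A)'w\|\le\nu^2\|A'w\|+\|w'YO_2\|,$$
and (B.4) follows.

For (B.5), the first term is at most $C\nu^2\|w\|_1$. For the second, (B.6) gives
$$\|w'YO_2\|\le\frac CN\big(\|w'DA\|+\nu\|D\|\|Y'w\|\big)\le\frac CN\|w'DB\|+o_p(N^{-1}+T^{-1/2})\|w\|_1.$$
The last step uses $\|w'DZ\|\le\|Y'w\|\|D\|^{1/2}\|Z\|$ and (B.3). Next,
$$\frac{w'DB}N=\frac{w'\Sigma_uB}N+\frac{w'W}{\sqrt T}-\frac{w'ZS_f^{-1}Z'B}{NT},\qquad W=\frac{\sqrt T(\bar S-\Sigma_u)B}N .$$
The last term is $O_p(T^{-1})J(w)$ by (A.6) and (B.3).

The entries of $W$ are normalized sums of the centered products $u_{it}\bar u_{lt}$, where $\bar u_t=B'u_t/N$. Minkowski's inequality gives $\|\bar u_{lt}\|_{L^p}\le Cp^{1/r_1}$, so these sums are regular of index $\theta_*$. Also $E\bar u_{lt}^2\le C/N$, and interpolation gives $\|\bar u_{lt}\|_{L^8}\to0$. By Lemma A.1(i), their variances tend to zero uniformly. Lemma A.2 then gives $\|w'W\|=o_p(J(w))$ uniformly, which proves (B.5).

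Finally, after the rotation, $\|(\hat f_1,\dots,\hat f_T)'/\sqrt T-P\|\le2\nu$. Together with $S_f-I_K=O_p(T^{-1/2})$, this gives the mean square bound. Before the rotation, $\hat f_t=\Lambda^{-1}\widehat B'R_t$ and $\widehat B'\widehat B=\Lambda$. Hence $\|\hat f_t\|\le C\|R_t\|/\sqrt N$ for all $t$, w.p.a.1, and the right side has a bounded sixth moment. $\square$

### B.2 Thresholding and variance estimation

**Lemma B.2.** *Under Assumptions 3.1–3.3, with known or unknown factors:*

*(i) w.p.a.1, $\|\widehat B-B\|_{\max}\le C\omega_T$ and $\|\widehat\Sigma_u-\Sigma_u\|\le Cd_T$;*

*(ii) $\sup_{\|a\|=1}\{|\hat\sigma(a)-\sigma(a)|+\max_i|\hat\lambda_i(a)-\lambda_i(a)|\}=o_p(1)$.*

*Proof.* (i) Apply (B.5) to the coordinate vectors, using $\|B'\Sigma_u\|\le C\sqrt N$. With (B.2), this gives the first bound. Since $S_u=D+AA'-\widehat B\widehat B'$, it also gives $\|S_u-\Sigma_u\|_{\max}\le C\omega_T$.

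We finish as in Bickel and Levina (2008). For large $C_0$ we have $2\|S_u-\Sigma_u\|_{\max}\le\tau_{ij}\le C\omega_T$. An off-diagonal entry with $|\Sigma_{u,ij}|\le\tau_{ij}/2$ is set to zero, and every entry is estimated within $3\tau_{ij}/2$. Each error is thus at most $3|\Sigma_{u,ij}|^q\tau_{ij}^{1-q}$. Summing over a row bounds the operator norm.

(ii) The mean square bound for $\hat f_t-f_t$ holds with known factors too, without the term $N^{-1}$, as does the sixth moment bound. By Hölder's inequality, replacing $\hat f_t$ by $f_t$ changes $\hat\gamma_h((a'\hat f)^2-1)$ and $\hat\gamma_h(a'\hat f)$ by $o_p(1/L)$, uniformly in $h$ and unit $a$.

After the replacement, both are polynomials in $a$. Their coefficients have variance $O((|h|+1)/T)$ by Davydov's inequality, and bias $O(|h|/T)$. The total absolute error over $|h|\le L$ is therefore $O_p(L^{3/2}/\sqrt T)=o_p(1)$. The population autocovariances are uniformly summable. This proves the claim for $\hat\sigma$.

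By (i), $\max_iT^{-1}\sum_t(\hat u_{it}-u_{it})^2=o_p(1)$. With Lemma A.2, this gives $\max_i|\hat\gamma_h(\hat u_i)-Eu_{i0}u_{ih}|=o_p(1)$ for each fixed $h$. Moreover, $|\hat\gamma_h(\hat u_i)|\le\hat\gamma_0(\hat u_i)\le C$ for all $i$ and $h$, w.p.a.1.

In $\hat\lambda_i^2(a)$ we may therefore replace $\hat\gamma_h(a'\hat f)$ by $E(a'f_0\,a'f_h)$ at a uniform cost $o_p(1)$. These weights are uniformly summable, so convergence at each fixed lag completes the proof. $\square$

### B.3 Proof of Lemma 3.2

We have $\|\beta\|\le CJ(w)$ and $\|B'\Sigma_uw\|\le Cs_N\|w\|_1$. Since $s_N\ge c$ and $Ts_N^2=o(N^2)$, the right side of (B.5) is $o_p(T^{-1/2})J(w)$. Now (B.1) and (A.6) give (3.3). Lemma B.2(i) and the identity
$$w'(\widehat\Sigma-\Sigma)w=\|\hat\beta\|^2-\|\beta\|^2+w'(\widehat\Sigma_u-\Sigma_u)w\tag{B.7}$$
then give (3.4). $\square$

## Appendix C. Proofs for the H-CLUB

### C.1 Proof of Theorem 3.1

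Since $\sqrt Td_T\ge c$, condition (3.1) implies $\|w\|=o(\|\beta\|)$. For nonrandom $w$, (A.4) and $D\preceq\bar S$ give $\|Z'w\|+\|Y'w\|=O_p(\|w\|)$.

With unknown factors, (3.2) and $\|\beta\|^2\le CN\|w\|^2$ imply $T=o(N^2)$. Hence $\sqrt T\nu^2=o_p(1)$. By (3.2) again, $\sqrt T\nu\|w\|=o_p(\|\beta\|)$.

In both cases, (B.1) and (B.4) yield $\sqrt T(\hat\beta-\beta)=\frac12G_T\beta+o_p(\|\beta\|)$. By (B.7), Lemma B.2(i) and (3.1),
$$\sqrt T\,w'(\widehat\Sigma-\Sigma)w=\beta'G_T\beta+o_p(\|\beta\|^2).$$
Lemma A.1(i) gives the normal limit. Since $\sigma^2$ is a quartic form with bounded coefficients, Lemma B.2(ii) gives $\hat\sigma(\hat\beta)/\sigma(\beta)\to1$ in probability. $\square$

### C.2 Proof of Theorem 3.2

Write $J=J(w)$. All stochastic orders in this proof are uniform in $w$. By Lemma 3.2 and (A.6), $\|Z'w\|+\sqrt T\|\hat\beta-\beta\|=O_p(J)$. Also $\|\hat\beta\|\le CJ$ w.p.a.1. Thus
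$$\sqrt T(\hat\beta-\beta)=\tfrac12G_T\hat\beta+Z'w+o_p(J).$$
Substituting this into $\|\hat\beta\|^2-\|\beta\|^2=2\hat\beta'(\hat\beta-\beta)-\|\hat\beta-\beta\|^2$ gives
$$\big|\|\hat\beta\|^2-\|\beta\|^2\big|\le\frac{|\hat\beta'G_T\hat\beta|+2|w'Z\hat\beta|+o_p(J\|\hat\beta\|)}{\sqrt T}+\frac{\{\|Z'w\|+o_p(J)\}^2}T.\tag{C.1}$$
The terms of $\|\hat\beta-\beta\|^2$ involving $G_T$ are $O_p(J\|\hat\beta\|/T)$ and are included in the first remainder.

By Lemma 3.1, Lemma B.2(ii) and (A.3), w.p.a.1 we have $|w'Za|\le\hat\rho_{\epsilon/2}(w;a)$ for all $w$ and $a$. This bounds both $|w'Z\hat\beta|$ and $\|Z'w\|=\max_{\|a\|=1}w'Za$.

Every subsequence has a further subsequence along which $G_T$ converges in law to a Gaussian symmetric matrix $G$, and $\sigma^2(a)\to\operatorname{var}(a'Ga)$ uniformly on the unit sphere. The matrix $G$ is a linear image of a standard normal vector of dimension $K(K+1)/2$. By the Cauchy–Schwarz inequality, with probability at least $1-\tau$,
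$$|a'Ga|\le c_\tau\{\operatorname{var}(a'Ga)\}^{1/2}\qquad\text{for all }a.$$
The portmanteau theorem and Lemma B.2(ii) therefore give, for every $\eta>0$,
$$\liminf P\big(|a'G_Ta|\le c_\tau\hat\sigma(a)+\eta\|a\|^2\text{ for all }a\big)\ge1-\tau.$$

The margin $\hat\rho_\epsilon-\hat\rho_{\epsilon/2}=\epsilon J\|a\|/2$ absorbs both remainders in (C.1). For small $\eta$, it also absorbs $\eta\|\hat\beta\|^2\le C\eta J\|\hat\beta\|$. Hence
$$\liminf P\big(\big|\|\hat\beta\|^2-\|\beta\|^2\big|\le\widehat V_\epsilon(w)\text{ for all }w\big)\ge1-\tau.\tag{C.2}$$

Part (i) follows from (C.2), (B.7) and Lemma B.2(i).

For (ii), condition (3.5) gives, on $\mathcal W_T$,
$$|w'(\widehat\Sigma_u-\Sigma_u)w|=o_p\big(J\|\beta\|/\sqrt T\big)=o_p\big(J\|\hat\beta\|/\sqrt T+J^2/T\big).$$
On the other hand,
$$\widehat V_\epsilon-\widehat V_{\epsilon/2}\ge\epsilon J\|\hat\beta\|/\sqrt T+\epsilon^2J^2/(4T).$$
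It remains to apply (C.2) with $\epsilon/2$.

For (iii), Lemma B.2(ii) and $\hat\beta-\beta=o_p(J)$ give $\hat\sigma(\hat\beta)\ge cJ^2$ on $\mathcal W_T$, w.p.a.1. Fix $\tau'\in(\tau,1)$. For small $\epsilon$, the bound $\widehat V_\epsilon$ at level $\tau'$ is then at most $\widehat V_0$ at level $\tau$ throughout $\mathcal W_T$, w.p.a.1. Apply (ii) and let $\tau'\downarrow\tau$. $\square$

### C.3 Proofs for the examples

*Example 3.1.* We have $\widehat\Sigma=S+\widehat\Sigma_u-S_u$ and $\sqrt Tw'(S-\Sigma)w\to^d\mathcal N(0,2)$. Lemma B.2(i) gives $w'\widehat\Sigma_uw=(1+o_p(1))/N$ and $\|w-\widehat B/N\|=o_p(N^{-1/2})$.

For POET, $S_u\widehat B=0$. Also $\|S_u\|$ is the second eigenvalue of $S=AA'+D$, so $\|S_u\|\le\|D\|=O_p(1)$. Hence $w'S_uw=o_p(1/N)$, and the limit is shifted by $\lim\sqrt T/N=\vartheta$. $\square$

*Example 3.2.* On $\mathcal W$ we have $\beta=1$, $J(w)\le C$ and $\|w\|^2\le1/k$. By (3.4), uniformly on $\mathcal W$,
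$$\sqrt Tw'(\widehat\Sigma-\Sigma)w=G_T+2w'Z+o_p(1).$$
Since $w'\Sigma w=1+\|w\|^2=1+o(T^{-1/2})$ uniformly, $\hat w$ minimizes the left side up to $o(1)$. Given the factors, $Z\sim\mathcal N(0,S_fI_N)$. Therefore $\max_{\mathcal W}(\pm w'Z)\to\psi(p)/p$ in probability, and the stated limit follows.

At the two vertices attaining these maxima, $\sqrt T\,\widehat V_0\to\sqrt2z_{\tau/2}+2\psi(p)/p$. Covering both requires $|G_T|\le\sqrt2z_{\tau/2}+o_p(1)$. With Theorem 3.2(iii), this proves the exact coverage stated in Remark 3.2. $\square$

## Appendix D. Proofs for the Optimality

We use the Gaussian Poincaré inequality: a $\Lambda_0$-Lipschitz function of $\xi\sim\mathcal N(0,I_N)$ has variance at most $\Lambda_0^2$. For the portfolio $w$ of Section 3.5, (A.3) gives $1\le J(w)\le C\{1+\rho(w)\}$.

**Lemma D.1.** *Fix $\eta>0$. Uniformly over sets $\mathcal A$ of at least $\eta N!$ permutations,*
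$$E\max_{\pi\in\mathcal A}\xi'\pi w\ge\rho(w)-o(1+\rho(w)).$$

*Proof.* Let $M$ be the maximum over all permutations, and $M_{\mathcal A}$ the maximum over $\mathcal A$. The permutation that orders $w$ like $\xi$, with ties in $w$ broken in a fixed way, is uniformly distributed. So $M-M_{\mathcal A}$ vanishes with probability at least $\eta$. Its variance is at most $4\|w\|^2$. Hence $E(M-M_{\mathcal A})\le2\|w\|/\sqrt\eta\to0$.

Let $e_k=\sum_{i\le k}E\xi_{(i)}$. Then $EM$ is given by the first formula in (A.2), with $e_k$ in place of $N\psi(k/N)$. It thus suffices to show that $e_k\ge N\psi(k/N)-o(1)g(k)$ uniformly in $k$.

The empirical quantile function of $\xi$ converges to $\Phi^{-1}$ in expected $L^1(0,1)$ distance. So $e_k=N\psi(k/N)+o(N)$ uniformly, which handles $k\ge p_0N$ for any fixed $p_0>0$.

For $k<p_0N$, form $k$ disjoint groups of $\lfloor N/k\rfloor$ coordinates and take the maximum in each. The expected maximum of $n$ independent standard normals is asymptotic to $\sqrt{2\log n}$. Hence
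$$e_k\ge(1-\eta')k\sqrt{2\log(N/k)}\ge(1-\eta')N\psi(k/N),$$
where $\eta'\to0$ as $p_0\to0$. $\square$

**Proof of Theorem 3.3.** For a uniformly random $\pi$, the vector $B_0'\pi w$ has mean $(1,0,\dots,0)'$. Each of its coordinates has variance at most $\|B_0\|^2\|w\|^2/(N-1)\le C\|w\|^2$. Call $\pi$ *typical* if $B_0'\pi w$ is within $\|w\|^{1/2}$ of this mean. By Chebyshev's inequality, all but a vanishing fraction of permutations are typical.

(i) Choose $m\to\infty$ with $m\sqrt{\log N/T}=o(\Delta_T)$. Give the parameters independent priors: $b\sim\mathcal N(b_0,m^2I_N/T)$, and $1/\gamma$ has the gamma law with shape and rate both equal to $T/m^2$. The prior mass of $\Theta_T$ tends to one. It therefore suffices to bound the coverage under the joint law of the parameters and the data.

Both priors are conjugate, and the likelihood factorizes. Given the data, $b$ and $\gamma$ are independent. The posterior of $b$ is $\mathcal N(\tilde b,\varsigma^2I_N)$, with $\varsigma^{-2}=\sum_tf_{1t}^2+T/m^2$. The posterior of $1/\gamma$ is gamma with shape $T/2+T/m^2$; call its mean $1/\tilde\gamma$. We can thus write
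$$b=\tilde b+\varsigma\xi,\qquad \gamma=\tilde\gamma\big(1+\zeta\sqrt{2/T}\big),$$
where $\xi$, $\zeta$ and the data are independent, $\xi\sim\mathcal N(0,I_N)$ and $\zeta\to^d\mathcal N(0,1)$.

In probability, $\sqrt T\varsigma\to1$, $\tilde\gamma\to1$ and $\|\tilde b-b_0\|_{\max}\to0$. So $b'\pi w$ and $\tilde b'\pi w$ tend to one uniformly over typical $\pi$. The proof of Lemma A.2 applies to $\xi$ and gives $\max_\pi|\xi'\pi w|=O_p(J(w))$. Hence, uniformly over typical $\pi$,
$$\sqrt T\{\gamma(b'\pi w)^2-\tilde\gamma(\tilde b'\pi w)^2\}=\sqrt2\zeta+2\xi'\pi w+o_p(1+\rho(w)).$$
The rest of $(\pi w)'\Sigma(\pi w)$ is known.

Let $H=(1-\eta)\{\sqrt2z_{\tau/2}+2\rho(w)\}$. Let $\mathcal A$ be the set of typical $\pi$ whose intervals have half-width at most $H/\sqrt T$. This set is determined by the data, and $|\mathcal A|\ge\eta N!/2$ w.p.a.1. Let $x_\pi$ be the midpoint of the interval for $\pi$, centered and scaled as in the last display. Put
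$$M_\pm=\max_{\pi\in\mathcal A}\{\pm(2\xi'\pi w-x_\pi)\},\qquad \bar M_\pm=E(M_\pm\mid\text{data}).$$
The Poincaré inequality gives $M_\pm=\bar M_\pm+o_p(1)$. Coverage therefore implies both inequalities
$$\pm\sqrt2\zeta+\bar M_\pm\le H+o_p(1+\rho(w)).\tag{D.1}$$

Since $\xi$ and $-\xi$ have the same law, Lemma D.1 gives
$$\begin{aligned}\bar M_++\bar M_-&=E\Big[\max_{\mathcal A}(2\xi'\pi w-x_\pi)+\max_{\mathcal A}(2\xi'\pi w+x_\pi)\,\Big|\,\text{data}\Big]\\&\ge4E\Big[\max_{\mathcal A}\xi'\pi w\,\Big|\,\text{data}\Big]\ge4\rho(w)-o(1+\rho(w)).\end{aligned}$$
Outside an event of vanishing probability, the remainder in (D.1) is bounded by a nonrandom $o(1+\rho(w))$. So coverage confines $\sqrt2\zeta$ to an interval determined by the data, of length at most
$$2\sqrt2(1-\eta)z_{\tau/2}-4\eta\rho(w)+o(1+\rho(w))\le2\sqrt2(1-\eta)z_{\tau/2}+o(1).$$
The variable $\zeta$ is independent of the data, and its distribution function converges uniformly to $\Phi$. The coverage is thus at most $2\Phi((1-\eta)z_{\tau/2})-1+o(1)$. If $\rho(w)\to\infty$, the interval is eventually empty.

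(ii) Theorem 3.2 holds along every sequence of parameters in $\Theta_T$, so its coverage statement is uniform. After the first factor is normalized, $\sigma(a)=\sqrt2\|a\|^2$, $\lambda_i(a)=\|a\|$ and $d_T=\sqrt{\log N/T}$. Splitting $\sum_i|w|_{(i)}^2$ at $i=\sqrt N$ gives
$$\sqrt{\log N}\,\|w\|^2\le\sqrt2\|w\|_{\max}J(w)+\|w\|_1^2\sqrt{\log N/N}=o(J(w)).$$
We can therefore choose an admissible $\delta_T$ with $\sqrt T\delta_T\|w\|^2=o(J(w))$.

By Lemma B.2 and $J(w)=o(\sqrt T)$, uniformly over typical $\pi$,
$$\sqrt T\{\widehat V_\epsilon(\pi w)+\delta_T\|w\|^2\}=\sqrt2c_\tau+2\rho(w)+2\epsilon J(w)+o_p(J(w)).$$
Since $J(w)\le C\{1+\rho(w)\}$, a sufficiently small $\epsilon$ gives the claim. $\square$
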